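# When Equal Shares Are Exactly Optimal Storage Allocations of Large Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** The service rate of a large coded file is usually optimized over allocations whose nonempty nodes store equal shares. We compare these with all allocations. Suppose first that a node storing a fraction $x$ of the file delivers it in time $x(\Delta+E)$, with $E$ exponential. For every number of nodes, we prove that no choice of shares has a smaller mean download time than the best equal shares. When $r$ out of $N$ nodes are accessed and the budget is $m$, equal shares maximize the service rate if the budget does not bind, or if $N/m$ is an integer at most $2r/3$. We then treat general delivery laws satisfying smoothness, tangency and tail conditions, under both fixed-size and probabilistic access. For all sufficiently large $N$, every optimal allocation has exactly equal shares, provided that the budget does not bind or $N/m$ is an integer.

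## I. INTRODUCTION

A distributed storage system (DSS) keeps a file in coded form on many nodes, and a request is complete once enough coded data has arrived. For a large file, the share given to a node has two opposing effects. A larger share brings the user closer to recovery, but it takes longer to deliver.

Leong, Dimakis and Ho [3] asked which allocation maximizes the probability of recovery when a random set of nodes is accessed. For that metric, unequal shares can be strictly better than equal ones, even on five identical nodes. Noori, Soljanin and Ardakani [4] studied the service rate in this setting, for small files. Peng and Soljanin [1] let the delivery time grow with the share, as in [5], and found that the best spreading depends on the system parameters. Their paper and its journal version [2] consider only quasi-symmetric allocations, in which all nonempty nodes store the same amount. They leave the unrestricted problem open.

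The same restriction is common in coded computation, where shares are worker loads. Lee et al. [6] optimized the code dimension for equal loads and scaled shifted exponential times, and [7] treats other laws. Unequal loads are considered by Reisizadeh et al. [8], and by Kim, Park and Choi [9] across groups of workers. Their optimality results are asymptotic, so they do not decide whether identical nodes should receive identical shares in any finite system.

We give exact answers in two settings, under the budget conditions in Sec. II-D. For the service law of [6], a potential function settles every system size. For regular general laws, we settle all sufficiently large sizes. The second argument starts from the expected amount of data delivered by a given time, an idea used in [8]. It then accounts for the data wasted by the last delivery, which rules out even arbitrarily small departures from equal shares.

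Sec. II gives the model, Sec. III contains the proofs, and Sec. IV applies the results and shows their limits.

## II. SYSTEM MODEL

### A. Storage Model

A file of size 1 is MDS coded and stored on $N$ nodes. Node $i$ holds a real share $x_i\ge0$, and an *allocation* is a vector $x$ with $\sum_i x_i\le m$. A set of nodes recovers the file iff its shares sum to at least 1. Unlike [1], we allow part of the budget to remain unspent, because storing more can slow the download.

For an integer $\alpha$, the *equal allocation* $e_\alpha$ stores $1/\alpha$ on each of the $N$ nodes. It is feasible iff $N/\alpha\le m$. For $\alpha=N/m$ it is the maximal spreading allocation of [1].

### B. Data Access and Delivery Models

A request reaches a random set $A$ of nodes.

*Fixed-size access:* $A$ is a uniformly random set of $r$ nodes.

*Probabilistic access:* each node belongs to $A$ independently with probability $1-p$.

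Node $i\in A$ delivers its whole share at time $\tau_i$. These times are independent of one another and of $A$. Let $D(s)$ be the amount delivered by time $s$. Let $T$ be the first time at which the file can be recovered, with $T=\infty$ if there is none. As in [1], the service rate is
$$\mu_s(x)=\mathbb E[1/T_A],\qquad T_A=\mathbb E[T\mid A].$$

### C. Service Models

*Scaled shifted exponential service:* $\tau_i=x_i(\Delta+E_i)$, where $\Delta\ge0$ and $E_i$ is exponential with mean 1. This is the model of [6]. For $\Delta=0$ it is the scaled exponential model of [1].

*General service:* $\tau_i=U_i+Nx_iY_i$, where the $(U_i,Y_i)$ are i.i.d. copies of a nonnegative pair $(U,Y)$. Here $U$ is a latency and $Y$ is a time per unit of data. The factor $N$ lets the file grow with the system. When $U=0$, it only changes the unit of time.

### D. Preview of the Results and Future Work

For scaled shifted exponential service, Theorem 1 finds the least mean download time from $n$ nodes, with unlimited storage or with storage $n/\alpha$ for an integer $\alpha$. Theorem 2 finds the optimal allocation under fixed-size access, for every $N$, when the budget does not bind or $N/m$ is an integer satisfying an explicit inequality.

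Theorem 3 treats general service satisfying conditions (R1)–(R4) below, under both access models. It shows that every optimal allocation is equal for large $N$, if the budget does not bind or $N/m$ is an integer.

We do not give an explicit size threshold in Theorem 3. We also leave open the binding case with noninteger $N/m$, where unequal shares can win.

## III. SYSTEM PERFORMANCE ANALYSIS

### A. A Given Set of Nodes and Scaled Shifted Exponential Service

Fix $n$ accessed nodes. With $H_n$ the $n$-th harmonic number, put
$$\theta_\kappa=\Delta+H_n-H_{n-\kappa},\qquad R_\kappa=\kappa/\theta_\kappa,\qquad 1\le\kappa\le n.$$
Shares $1/\kappa$ give the mean download time $1/R_\kappa$. Let $\alpha^*$ be the least $\kappa$ such that
$$(n-\kappa)\theta_\kappa\le\kappa. \tag{1}$$
Since $\theta_{\kappa+1}=\theta_\kappa+1/(n-\kappa)$, the quantity $\kappa-(n-\kappa)\theta_\kappa$ increases with $\kappa$. For $\kappa<n$, (1) is equivalent to $R_{\kappa+1}\le R_\kappa$. Thus (1) holds exactly for $\kappa\ge\alpha^*$, and $\alpha^*$ maximizes $R_\kappa$.

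**Claim 1.** *For any shares on the $n$ nodes with total $\sigma\ge1$, and any $\rho>0$,*
$$1\le\mathbb E D(T)\le\rho\,\mathbb ET+\beta\sigma,\qquad \beta=\frac1n\max_{1\le\kappa\le n}(\kappa-\rho\theta_\kappa)^+. \tag{2}$$

*Proof.* Put $c_0=0$ and $c_\nu=\frac1\nu\sum_{l=1}^\nu(1-\rho/l)^+$. The summands are nondecreasing in $l$. Hence $c_\nu$ is nondecreasing and
$$\beta=(c_n-\rho\Delta/n)^+.$$
This expression is nondecreasing in $n$, and strictly increasing once positive. Deleting empty nodes therefore only strengthens (2), so we assume that all $x_i>0$.

At time $s$, call an unfinished node *waiting* if $s<\Delta x_i$, and *active* otherwise. An active node finishes at rate $1/x_i$. Let there be $a$ active and $b$ waiting nodes, and let $\nu=a+b$. Put $\hat x_i=\min(x_i,s/\Delta)$, with $\hat x_i=x_i$ if $\Delta=0$. Let $S$ be the sum of $\hat x_i$ over the unfinished nodes, and define
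$$\Phi(s)=D(s)-\rho s+c_\nu S-\beta\sum_{i=1}^n\hat x_i .$$
Then $\Phi(0)=0$. We show that $\Phi$ has nonpositive drift while $\nu\ge1$.

1) Between deliveries, $\Phi$ changes at rate $-\rho+b(c_\nu-\beta)/\Delta$. The second term is absent if $\Delta=0$. Since $\beta\ge c_n-\rho\Delta/n\ge c_\nu-\rho\Delta/\nu$, this rate is at most $-\rho+b\rho/\nu$.

2) A delivery by node $i$ changes $\Phi$ by $x_i(1-c_{\nu-1})-(c_\nu-c_{\nu-1})S$. Deliveries therefore contribute the drift
$$a(1-c_{\nu-1})-(c_\nu-c_{\nu-1})\,S\sum_{i\text{ active}}\frac1{x_i}. \tag{3}$$
Every waiting node has $\hat x_i=s/\Delta$, which is at least every active share. So $S/\nu$ is at least the mean active share. The arithmetic–harmonic mean inequality gives $S\sum_{\text{active}}1/x_i\ge\nu a$. Thus (3) is at most
$$a\bigl(1-\nu c_\nu+(\nu-1)c_{\nu-1}\bigr)=a\min(1,\rho/\nu)\le a\rho/\nu .$$

The two bounds sum to zero. The jump rates and $\Phi(s)+\rho s$ are bounded, and $\mathbb ET<\infty$. Optional stopping gives $\mathbb E\Phi(T)\le0$. Now (2) follows from $D(T)\ge1$, $c_\nu S\ge0$ and $\hat x_i\le x_i$. ∎

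**Theorem 1.** *Consider any $n\ge1$ nodes under scaled shifted exponential service.*

*(a) Every choice of shares has $\mathbb ET\ge1/R_{\alpha^*}$.*

*(b) If the shares total at most $n/\alpha$, for an integer $\alpha$ with $\alpha^*\le\alpha\le n$, then $\mathbb ET\ge1/R_\alpha$.*

*Both bounds are attained, and only when all $n$ shares equal $1/\kappa$ for an integer $\kappa$.*

*Proof.* In (a), set $\alpha=\alpha^*$. We may assume $\sigma\ge1$. Take $\rho=\min(R_\alpha,n-\alpha+1)$. By (1), $n-\alpha\le\rho\le n-\alpha+1$. The increments of $\kappa-\rho\theta_\kappa$ are $1-\rho/(n-\kappa)$, so its maximum is at $\alpha$. Hence $\beta=(\alpha-\rho\theta_\alpha)/n$.

For $\alpha=\alpha^*$, minimality in (1) gives $(n-\alpha+1)\theta_\alpha\ge\alpha$, so $\rho=R_\alpha$ and $\beta=0$. In both cases, (2) yields
$$\rho\,\mathbb ET\ge1-\beta n/\alpha=\rho/R_\alpha .$$
Shares $1/\alpha$ attain this bound.

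Suppose equality holds. There is no empty node, since deleting it would strictly decrease $\beta$ if $\beta>0$, and would strictly decrease $\max_\kappa R_\kappa=\rho$ if $\beta=0$. Every delivery order then has positive probability. Equality in (2) also forces $D(T)=1$ almost surely.

If $\sigma>1$, list the nodes by increasing share. Some proper initial set $B$ has total exactly 1. For $i\in B$ and $l\notin B$, consider an order that starts with $B\setminus\{i\}$ and then $l$. It has $D(T)=1-x_i+x_l$, so $x_i=x_l$. All shares thus equal $1/|B|$.

If $\sigma=1$, then $T=\max_i x_i(\Delta+E_i)\ge x_I(\Delta+E_I)$, where $I$ maximizes $E_i$. The right side has mean $1/R_n\ge1/R_\alpha$. The inequality is strict with positive probability unless all shares are equal. ∎

In particular, the equal loads of [6], with the best code dimension, are exactly optimal among all load allocations for every number of identical workers.

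### B. Fixed-size Access and Scaled Shifted Exponential Service

We use the notation above with $n=r$.

**Claim 2.** *The sequence $g_\kappa=\kappa^2/\theta_\kappa$ is concave on $\alpha^*\le\kappa\le r$.*

*Proof.* Let $\alpha^*<\kappa<r$. Put $a=r-\kappa+1\ge2$ and
$$R=R_\kappa,\qquad u=1-\frac{a-1}R,\qquad v=1-\frac aR .$$
Inequality (1) at $\kappa-1$ gives $R\ge a$, so $0\le v\le u\le1$. Apply the identity
$$\frac{(\kappa+d)^2}{\theta_\kappa+e}=g_\kappa+2Rd-R^2e+\frac{(d-Re)^2}{\theta_\kappa+e}$$
with $(d,e)=(1,\frac1{a-1})$ and $(-1,-\frac1a)$. This gives
$$g_{\kappa+1}-2g_\kappa+g_{\kappa-1}=\frac{R^2}{a(a-1)}\Bigl[\frac a{a-1}\frac{u^2}{\theta_{\kappa+1}}+\frac{a-1}a\frac{v^2}{\theta_{\kappa-1}}-1\Bigr].$$
We have $1/R\ge\frac1\kappa\sum_{i=a}^r1/i$. By Chebyshev's sum inequality,
$$v\le\frac1\kappa\sum_{i=a+1}^r\frac{i-a}i\le\frac{\theta_{\kappa-1}}2,\qquad u\le\frac1\kappa\sum_{i=a}^r\frac{i-a+1}i\le\frac{\kappa+1}{2\kappa}\theta_\kappa .$$
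Also $R\le r$ gives $u\le\kappa/r\le\kappa/(\kappa+1)$. Hence $2u^2\le\theta_\kappa$, and
$$\frac{u^2}{\theta_{\kappa+1}}\le\frac{u^2}{2u^2+1/(a-1)}\le\frac{a-1}{2a-1}.$$
The bracket is therefore at most $\frac a{2a-1}+\frac{a-1}{2a}-1<0$. ∎

**Theorem 2.** *Consider fixed-size access and scaled shifted exponential service, with any $1\le r\le N$.*

*(a) If $m\ge N/\alpha^*$, then $e_{\alpha^*}$ maximizes $\mu_s$ over all allocations, and every optimal allocation is equal.*

*(b) If $\alpha=N/m$ is an integer with $\alpha^*<\alpha\le r$, then $e_\alpha$ minimizes $\mathbb ET$ over all allocations. It also maximizes $\mu_s$ provided that*
$$(2\alpha-1)(r-\alpha+1)\,\theta_{\alpha-1}\ge(\alpha-1)^2. \tag{4}$$
*Condition (4) holds whenever $r\ge\frac32(\alpha-1)$.*

*Proof.* Part (a) is Theorem 1(a) applied to every accessed set.

For (b), let $\sigma=\sum_{i\in A}x_i$, so that $\mathbb E\sigma\le r/\alpha$. If some set has $\sigma<1$, then $\mathbb ET=\infty$. Otherwise, averaging (2) with the $\rho$ of Theorem 1 gives $\mathbb ET\ge1/R_\alpha$.

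For the service rate, let $P\kappa+Q$ be the line through $g_{\alpha-1}$ and $g_\alpha$. Condition (4) says that $P\ge0$, and $R_\alpha\le R_{\alpha-1}$ says that $Q\ge0$. By Claim 2, $R_\kappa\le P+Q/\kappa$ for $\alpha^*\le\kappa\le r$. We show that every $A$ satisfies
$$1/T_A\le P+Q\sigma/r. \tag{5}$$
For $\sigma<1$ the left side is zero. For $\sigma\ge r/\alpha^*$, use Theorem 1(a).

In the remaining case, $r/(\kappa+1)\le\sigma\le r/\kappa$ with $\alpha^*\le\kappa<r$. Take $\rho=r-\kappa$, for which both $\kappa$ and $\kappa+1$ attain the maximum in (2). Then $T_A$ is at least the linear interpolation between $1/R_{\kappa+1}$ and $1/R_\kappa$ at $\sigma$. The reciprocal of this interpolation is convex and satisfies the bound in (5) at both endpoints. This proves (5). Averaging it gives $\mu_s(x)\le P+Q/\alpha=R_\alpha$.

Finally, with $a=r-\alpha+1$, the arithmetic–harmonic mean inequality gives $\theta_{\alpha-1}\ge(\alpha-1)/(a+\alpha/2)$. This implies (4) when $a\ge(\alpha-1)/2$. ∎

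### C. Both Access Models and General Service

Fix a finite budget $m$ and the law of $(U,Y)$. Let $q_N$ be the probability that a given node is accessed. Under probabilistic access, $q_N=q=1-p$ is fixed. Under fixed-size access, we assume $q_N=r/N=q+O(1/N)$. In both cases $0<q\le1$.

In this subsection we measure data in units of $1/N$. Node $i$ holds $z_i=Nx_i$, and recovery means $D(s)\ge N$. Put
$$F(s,z)=\mathbb P(U+zY\le s),\qquad \varphi(s,z)=zF(s,z).$$
Subscripts $s$ and $z$ denote partial derivatives. We call the system *regular* if there is a point $(s^*,z^*)$, with $s^*>0$ and $0<z^*\le m$, such that:

- **(R1)** $F$ is $C^2$ near the point. At the point, $q\varphi=1$, $F_s>0>F_z$ and $\varphi_{zz}<0$.
- **(R2)** With $\gamma=\varphi_z(s^*,z^*)$ and $\ell(z)=1/q+\gamma(z-z^*)$, we have $\varphi(s^*,z)<\ell(z)$ for every $z\ge0$ other than $z^*$.
- **(R3)** Either $\gamma=0$ (the budget *does not bind*), or $\gamma>0$ and $z^*=m$ (the budget *binds*).
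- **(R4)** $\mathbb E(U+Y)^{\varepsilon_0}<\infty$ for some $\varepsilon_0>0$. As $v\to0$, $\mathbb P(Y\le v)$ is $O(v)$, and is $o(v)$ if $\gamma=0$.

We assume regularity from now on. A star denotes a value at $(s^*,z^*)$. Note that $F_s^*>0$ implies $0<F^*<1$. Positive constants $c,C$ depend only on the fixed parameters.

We use two results of Hoeffding [10]. A sum of $n$ independent variables in $[0,L]$ deviates from its mean by $t$ or more with probability at most $2e^{-2t^2/(nL^2)}$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement.

We first record four facts.

1) By (R4), $\varphi(s,z)\le Cs$. Markov's inequality gives $\mathbb P(T\le s\mid A)\le Cs$, so $1/T_A\le C$ always.

2) By (R3), every allocation has $\sum_i\ell(z_i)\le N/q$.

3) For every $\varepsilon>0$, all sufficiently small $w>0$ satisfy
$$\varphi(s^*+w,z)\le\ell(z)-w\qquad\text{whenever }|z-z^*|\ge\varepsilon. \tag{6}$$
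For bounded $z$, this follows from (R2) and the upper semicontinuity of $\varphi$. For large $z$, it follows from (R4).

Fix $\varepsilon$ so small that $s$, $z$, $F$, $1-F$, $F_s$, $-F_z$ and $-\varphi_{zz}$ are positive on the box $|s-s^*|\le\varepsilon$, $|z-z^*|\le\varepsilon$, and $F$ is $C^2$ there. Fix $w\le\varepsilon$ as in (6). We call $[s_-,s_+]=[s^*-w,s^*+w]$ the *window*, and write $\langle t\rangle$ for its point nearest to $t$. A node is *ordinary* if $|z_i-z^*|\le\varepsilon$.

4) Let $V$ be the download time of $e_\alpha$. If $\alpha/N\to1/z^*$ and $|A|/N\to q$, then
$$V_A:=\mathbb E[V\mid A]\to s^*,\qquad \mathbb E\bigl[(1+V)\mathbf 1\{|V-s^*|>w/2\}\bigm| A\bigr]\le e^{-cN}. \tag{7}$$
Indeed, $\alpha/|A|\to F^*<1$, so Hoeffding's inequality concentrates $V$ exponentially around $s^*$. Also, $V>s$ forces $cN$ delivery times to exceed $s$. This has probability at most $2^N(Cs^{-\varepsilon_0})^{cN}$, so $\mathbb E[V^2\mid A]$ is bounded. Cauchy–Schwarz gives (7).

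Call a sequence of allocations *concentrated* if, for every $\varepsilon'>0$, only $o(N)$ nodes have $|z_i-z^*|>\varepsilon'$. Put $\varphi_i(s)=\varphi(s,z_i)$ for ordinary nodes and $\varphi_i(s)=\varphi(s_+,z_i)$ for the others. For a concentrated sequence and large $N$, the equation
$$q_N\sum_i\varphi_i(\bar s)=N \tag{8}$$
has a unique solution in the window, and $\bar s\to s^*$.

**Claim 3.** *There are constants $C_0$ and $C_1>0$ such that every concentrated sequence satisfies*
$$\mu_s(x)\le\frac1{\bar s}+\frac{C_0-C_1\omega+o(1)}N \tag{9}$$
*with $\omega\ge0$. If all nodes are ordinary, then $\omega=\mathbb E[(D(T)-N)\mathbf 1\{s_-<T<s_+\}]$. For equal allocations, equality holds with $\omega=0$.*

*Proof.* 1) *We deliver the other nodes' data early.* Let $X$ be the data delivered by the nonordinary nodes up to time $s_+$. Access indicators are nonpositively correlated, so
$$\operatorname{Var}X\le\sum_{i\text{ nonordinary}}z_i\varphi(s_+,z_i)=o(N).$$
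To justify the last step, note that if the budget binds, these nodes hold only $o(N)$ data. If it does not, there are $o(N)$ of them, they hold at most $mN$, and $\varphi(s_+,z)\to0$ as $z\to\infty$.

Let $\tilde D(s)$ be $X$ plus the data delivered by ordinary nodes up to $s$. Let $\tilde T$ be the first time at which $\tilde D\ge N$, and put $\hat T=\langle\tilde T\rangle$. Then $T\ge\hat T-s^*\mathbf 1\{\tilde T<s_-\}$. Using $1/T_A\le C$ and Jensen's inequality,
$$\mu_s(x)\le\mathbb E\frac1{\mathbb E[\hat T\mid A,X]}+C\,\mathbb P(\tilde T<s_-). \tag{10}$$

2) *We average over access.* Define
$$M(s)=\mathbb E[\tilde D(s)\mid A,X],\qquad J=\mathbb EM'(\bar s)=(q\varphi_s^*+o(1))N .$$
Put $\xi=M(\bar s)-N$, $\zeta=M'(\bar s)-J$ and $B=|A|-q_NN$. All three have mean zero. In both access models, $\operatorname{Var}\sum_{i\in A}a_i\le\sum_ia_i^2$ for real $a_i$. Concentration therefore gives
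$$\xi=\varphi^*B+o(\sqrt N),\qquad\zeta=\varphi_s^*B+o(\sqrt N)\qquad\text{in }L^2. \tag{11}$$
The variable $B$ is zero or a centered binomial. Hence $B^2/N$, $\xi^2/N$ and $\zeta^2/N$ are uniformly integrable. If $\epsilon_N\to0$ slowly enough, the event $G=\{|B|,|\xi|\le\epsilon_NN\}$ has $\mathbb P(G^c)=o(1/N)$. Cauchy–Schwarz then gives $\mathbb E[\xi;G]=o(1)$.

On $G$, the equation $M(s_0)=N$ has a solution $s_0=s^*+o(1)$. Near it, $M''=(q\varphi_{ss}^*+o(1))N$. Taylor's formula gives, uniformly on $G$,
$$s_0-\bar s=-\frac\xi J+(1+o(1))\frac{\xi\zeta}{J^2}-(q\varphi^*_{ss}+o(1))\frac{N\xi^2}{2J^3}.$$
Expanding $1/s_0$ to second order and using (11), we obtain
$$\mathbb E[1/s_0;G]=1/\bar s+(C_2+o(1))/N, \tag{12}$$
where $C_2$ does not depend on the allocations.

3) *We average over service.* In this step, condition on $(A,X)\in G$. All estimates are uniform in that choice. Since $M'\ge cN$ in the window, Hoeffding's inequality gives
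$$\mathbb P(|\hat T-s_0|>v)\le2e^{-cNv^2}. \tag{13}$$
Likewise, $\tilde T$ is interior to the window except with exponentially small probability.

Let $h=F_s/(1-F)$. In the window, the compensator of $\tilde D$ has derivative
$$\Lambda(s)=\sum_{i\in A\text{ ordinary}}z_i\,h(s,z_i)\mathbf 1\{\tau_i>s\},$$
whose mean is $M'(s)$. Let $\Omega=(\tilde D(\tilde T)-N)\mathbf 1\{s_-<\tilde T<s_+\}$, so that $0\le\Omega\le z^*+\varepsilon$. Optional stopping at $\hat T$ and at $s_0$ gives
$$\mathbb E\Omega+o(1)=\mathbb E[M(\hat T)-M(s_0)]+\mathbb E\int_{s_0}^{\hat T}(\Lambda-M')\,ds. \tag{14}$$

Put $Z=\tilde D(s_0)-N$. It has mean zero and variance $(qz^{*2}F^*(1-F^*)+o(1))N$. Adding the variances of independent summands gives
$$\|\tilde D(s)-M(s)-Z\|_2^2\le CN|s-s_0|,$$
$$\|\Lambda(s)-M'(s)+h^*Z\|_2^2\le N(o(1)+C|s-s_0|).$$
We now use Ghosh's argument for sample quantiles [11]. For $s$ interior to the window, $\hat T\le s$ iff $\tilde D(s)\ge N$. Apply the first bound at $s=s_0+v/\sqrt N$, for $v$ in arbitrarily fine and wide finite grids. It follows that
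$$\sqrt N\bigl(\hat T-s_0+Z/M'(s_0)\bigr)\to0$$
in probability. By (13) and Hoeffding's inequality for $Z$, this also holds in $L^2$.

The second bound, Cauchy–Schwarz and (13) show that the last term of (14) is $-h^*\mathbb E[Z(\hat T-s_0)]+o(1)$. It therefore converges to a constant. So does the quadratic Taylor term of $\mathbb E[M(\hat T)-M(s_0)]$. Neither constant depends on the allocations. With $C_3$ their sum,
$$\mathbb E[\hat T\mid A,X]=s_0+\frac{\mathbb E[\Omega\mid A,X]-C_3+o(1)}{q\varphi_s^*N}. \tag{15}$$

Substituting (15) and (12) in (10) proves (9), with $\omega=\mathbb E\Omega$, $C_1=1/(s^{*2}q\varphi_s^*)$ and $C_0=C_2+C_1C_3$. For equal allocations, $X=\Omega=0$, and (7) makes (10) an equality up to $o(1/N)$. ∎

**Claim 4.** *Let $\alpha_0=\lceil N/z^*\rceil$. If the budget binds, assume that $N/m$ is an integer. Every sequence of allocations with $\mu_s(x)\ge\mu_s(e_{\alpha_0})$ satisfies*
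$$\sum_i(z_i-z^*)^2\to0,\qquad T\to s^*\ \text{ and }\ D(T)-N\to0\ \text{ in probability.}$$
*If the budget binds, then also $mN-\sum_iz_i\to0$.*

*Proof.* The allocation $e_{\alpha_0}$ is feasible, and its rate tends to $1/s^*$ by Claim 3.

Suppose that, along a subsequence, $\varepsilon'N$ nodes have $|z_i-z^*|\ge\varepsilon'$, where $0<\varepsilon'\le\varepsilon$. Apply (6) with $\varepsilon'$ to these nodes. For the rest, use $\varphi(s,z)\le\ell(z)+C(s-s^*)$. This gives a fixed $s>s^*$ with $\mathbb ED(s)\le(1-c)N$. Since $\operatorname{Var}D(s)\le\sum_iz_i\varphi(s,z_i)=O(N)$, we get $\mathbb P(T\le s)\to0$. As $1/T_A\le C$, it follows that $\mu_s(x)\le1/s+o(1)$, a contradiction. So the sequence is concentrated.

Let $z^0=N/\alpha_0$, and let $s^0$ solve (8) for $e_{\alpha_0}$. These are within $O(1/N)$ of $z^*$ and $s^*$. Expand the ordinary terms around $z^0$, and use (6) for the others:
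$$\sum_i\varphi_i(s^0)\le\frac N{q_N}-\gamma\Bigl(Nz^0-\sum_iz_i\Bigr)-c\!\!\sum_{i\text{ ordinary}}\!\!(z_i-z^0)^2-\frac w2\,\#\{\text{nonordinary nodes}\}+o(1). \tag{16}$$
Here replacing $\varphi_z(s^0,z^0)$ by $\gamma$ costs $O(1/N)\sum_{\text{ordinary}}|z_i-z^0|=o(1)$. All three subtracted terms are nonnegative, since either $\gamma=0$ or $z^0=m$.

Claim 3 gives $\bar s\le s^0+o(1/N)$. By (8), the left side of (16) is then at least $N/q_N-o(1)$. So all three subtracted terms tend to zero. In particular, all nodes are eventually ordinary.

Inequality (16) also gives $\bar s\ge s^0-o(1/N)$, and Claim 3 now forces $\omega\to0$. Finally, $T\to s^*$ by (13). ∎

**Theorem 3.** *Consider a regular system under either access model. If the budget binds, assume that $N/m$ is an integer. For all sufficiently large $N$, every allocation that is not equal has a strictly smaller service rate than some feasible $e_\alpha$. Each optimal $\alpha$ is $N/z^*+o(\sqrt N)$, and equals $N/m$ if the budget binds.*

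*Proof.* Suppose that, along a sequence $N\to\infty$, an allocation $x$ is not equal but is at least as good as every feasible $e_\alpha$. Write $z_i=\bar z(1+\delta_i)$ with $\sum_i\delta_i=0$. Put
$$d^2=\sum_i\delta_i^2,\qquad k=N/\bar z,\qquad W=\sum_{i\in A}\delta_i .$$
By Claim 4, $d\to0$. Let $K(s)$ count the deliveries up to time $s$, and let $S(s)$ be the sum of their $\delta_i$. Recovery means $K(s)+S(s)\ge k$. Let $\tau_{(l)}$ be the $l$-th delivery time in $A$.

1) *We bound the fluctuations.* We have $\mathbb EW=0$ and $\mathbb EW^4\le Cd^4$, using [10] for fixed-size access. In the window,
$$\mathbb E[S(s)\mid A]=F(s,\bar z)W+O(d^2).$$
For $S^\circ(s)=S(s)-\mathbb E[S(s)\mid A]$ and any $[s_1,s_2]$ in the window,
$$\mathbb E\Bigl[\sup_{[s_-,s_+]}|S^\circ|^4\Bigm|A\Bigr]\le Cd^4,\qquad \mathbb E\Bigl[\sup_{[s_1,s_2]}|S^\circ-S^\circ(s_1)|^2\Bigm|A\Bigr]\le Cd^2(s_2-s_1). \tag{17}$$
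To see this, symmetrize with independent random signs and condition on the delivery times. Each supremum becomes a maximum of partial sums of signed weights. Doob's and Khintchine's inequalities then give (17).

2) *Unequal shares require a safety margin.* By Claim 4, $K(T)+S(T)-k\to0$ in probability. By step 1, $S(T)\to0$ in probability. So there are integers $\alpha$ with $\eta:=\alpha-k\to0$, and $\tau_{(\alpha)}\to s^*$ in probability.

If $S(\tau_{(\alpha)})<-\eta$, the first $\alpha$ deliveries do not suffice. Then $K(T)+S(T)-k\ge1+\eta+S(T)$. Hence
$$\mathbb P\bigl(S(\tau_{(\alpha)})<-\eta\bigr)\to0. \tag{18}$$
If $d>0$, step 1 shows that $(S(\tau_{(\alpha)})-S(s^*))/d\to0$ in probability. The variable $S(s^*)$ has mean $O(d^2)$, variance at least $cd^2$, and fourth moment at most $Cd^4$. By Hölder's inequality, its negative part has mean at least $cd$. The Paley–Zygmund inequality gives $\mathbb P(S(s^*)\le-cd)\ge c$. Together with (18), this proves
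$$\eta\ge cd. \tag{19}$$
For $d=0$, (19) follows directly from (18).

Thus $e_\alpha$ is feasible, because $N/\alpha\le\bar z\le m$. Also $\eta>0$, since otherwise $d=0$ and $x=e_\alpha$. We will show that $e_\alpha$ is strictly better than $x$. Let $V$ be its download time, with the same $A$, $U_i$ and $Y_i$.

Call $A$ *typical* if $\bigl||A|-qN\bigr|\le N^{2/3}$. Atypical sets have probability $O(e^{-cN^{1/3}})$. In steps 3 and 4, condition on a typical $A$ and put $n=|A|$. The estimates are uniform in $A$.

3) *The margin delays the $\alpha$-th delivery.* As a function of the shares, let
$$g(z)=\mathbb E\langle\tau_{(\alpha)}\rangle=s_-+\int_{s_-}^{s_+}\mathbb P(K(s)<\alpha)\,ds.$$
With $K_{-i}$ the count that omits node $i$,
$$\partial_ig=\int_{s_-}^{s_+}-F_z(s,z_i)\,\mathbb P(K_{-i}(s)=\alpha-1)\,ds.$$
Consider the segment from $(N/\alpha,\dots,N/\alpha)$ to $z$. In the window, the density of $\tau_{(\alpha)}$ is $\sum_{i\in A}F_s(s,z_i)\mathbb P(K_{-i}(s)=\alpha-1)$, and it concentrates at $s^*$. Therefore, uniformly on the segment,
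$$\sum_{i\in A}\partial_ig\to b:=-F_z^*/F_s^*>0 .$$
To compare nodes $i$ and $l$, let $P_j$ be the probability of exactly $j$ deliveries by time $s$ from the other nodes. Then
$$\mathbb P(K_{-i}(s)=\alpha-1)=F(s,z_l)P_{\alpha-2}+(1-F(s,z_l))P_{\alpha-1}.$$
Since $F$, $1-F$ and $-F_z$ are Lipschitz and bounded below on the box, $\partial_ig/\partial_lg=1+O(|\delta_i|+|\delta_l|)$. Hence $\partial_ig$ differs from its average over $A$ by $O((|\delta_i|+d/\sqrt n)/N)$.

Integrating along the segment, whose direction is $\bar z\delta_i+\bar z\eta/\alpha$, gives
$$\mathbb E\bigl[\langle\tau_{(\alpha)}\rangle-\langle V\rangle\bigr]=\frac{bz^{*2}\eta+(bz^*/q)W+o(\eta+|W|)+O(d^2)}N. \tag{20}$$

4) *Early recovery gains little.* For $1\le l<\alpha$, put $I_l=\langle\tau_{(\alpha-l+1)}\rangle-\langle\tau_{(\alpha-l)}\rangle$. Then
$$\langle\tau_{(\alpha)}\rangle-\langle T\rangle\le\sum_lI_l\,\mathbf 1\{T\le\tau_{(\alpha-l)}\}.$$
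During each such interval, at least $n-\alpha\ge cN$ nodes are unfinished, each with hazard rate at least $c$. So $\|I_l\|_2\le C/N$.

If the $l$-th term is positive, there is a time $s\ge T$ in the window with $K(s)=\alpha-l$. At that time, $S(s)\ge l-\eta\ge l/2$. By step 1, this has probability at most $C(d^4+W^4)/l^4$. Cauchy–Schwarz now gives
$$\mathbb E\bigl[\langle\tau_{(\alpha)}\rangle-\langle T\rangle\bigr]\le C(d^2+W^2)/N. \tag{21}$$

5) *We remove the window.* We need two error bounds of size $o(\eta/N)$. One is for replacing $\langle T\rangle-\langle V\rangle$ by $T-V$ in our lower bound on typical sets. The other is for the advantage of $x$ on atypical sets.

If $\eta\ge1/N$, both follow from (7), Hoeffding's bound on $\mathbb P(T<s_-\mid A)$, and $1/T_A\le C$.

If $\eta<1/N$, then $\sum_i|\delta_i|\le\sqrt N\,d\to0$ by (19). Thus $\alpha-1$ nodes never suffice, and
$$T\ge\tau_{(\alpha)}\ge(1-d)V .$$
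The function $t-\langle t\rangle$ is nondecreasing, is 1-Lipschitz, and vanishes on the window. On typical sets, therefore,
$$T-\langle T\rangle\ge V-\langle V\rangle-dV\mathbf 1\{|V-s^*|>w/2\}.$$
On atypical sets, $1/T_A\le1/V_A+Cd$. By (7) and (19), both errors are $O(de^{-cN^{1/3}})=o(\eta/N)$.

6) *We compare the rates.* For typical $A$, steps 3–5 give $T_A\ge V_A+L_A$, where
$$NL_A=bz^{*2}\eta+(bz^*/q)W+o(\eta+|W|)-C(d^2+W^2).$$
Since $W^2\le Nd^2$, we have $L_A\to0$ uniformly. By (7),
$$1/T_A\le1/V_A-(1+o(1))L_A/s^{*2}.$$
Now average, using $\mathbb EW=0$, $\mathbb EW^2\le d^2$ and (19). This gives
$$\mu_s(x)\le\mu_s(e_\alpha)-\Bigl(\frac{bz^{*2}}{s^{*2}}+o(1)\Bigr)\frac\eta N<\mu_s(e_\alpha),$$
a contradiction.

An optimum therefore exists among the feasible $e_\alpha$ with $\alpha\le N$. Claim 4 applied to it gives the stated values of $\alpha$. ∎

## IV. OPTIMAL STORAGE ALLOCATION ANALYSIS

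We check regularity for standard laws, assuming $mq>1$. We then give two cases in which equal shares are not optimal.

### A. Shifted Exponential Service

Take the shifted exponential model of [1], $\tau_i=\Delta x_i+E_i$, with $\Delta=aN$ for a fixed $a>0$. Then $U=E$ and $Y=a$. The curve $q\varphi=1$ is
$$s(z)=az-\ln\Bigl(1-\frac1{qz}\Bigr),\qquad z>1/q .$$
It has its unique minimum at
$$z_0=\frac{1+\sqrt{1+4q/a}}{2q}.$$
Choose $z^*=\min(m,z_0)$ and $s^*=s(z^*)$. Then $\gamma=-\varphi_s^*\,s'(z^*)\ge0$, with equality iff $m\ge z_0$. The function $\varphi(s^*,\cdot)$ has negative second derivative on $(0,s^*/a)$ and vanishes beyond $s^*/a$. Conditions (R1)–(R4) follow.

Thus equal shares are exactly optimal for large $N$ whenever $m\ge z_0$ or $N/m$ is an integer. For $a=1$, $q=0.7$ and $m=4$, the optimum uses only about 2.11 units of storage. Its limiting rate is about $1/3.24$, compared with about $1/4.44$ for maximal spreading.

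### B. Scaled Service

Let $U=0$. Suppose that the distribution function $G$ of $Y$ is continuous, vanishes on $[0,y_0]$ for some $y_0>0$, and is $C^2$ with $G''<0$ beyond $y_0$. Suppose also that $Y$ has a finite moment of some positive order. Shifted exponential and Pareto laws qualify.

Here $\varphi(s,z)=zG(s/z)$ has $\varphi_{zz}<0$ on $0<z<s/y_0$ and vanishes for larger $z$. With $v=s/z$, we have $\varphi_z=G(v)-vG'(v)$. This is increasing on $(y_0,\infty)$ and has one zero $v_0$. The system is therefore regular, with
$$z^*=\min\Bigl(m,\frac1{qG(v_0)}\Bigr),\qquad s^*=z^*G^{-1}\Bigl(\frac1{qz^*}\Bigr).$$
The same check applies to exponential $Y$, for which $\varphi_z>0$ and the budget always binds.

### C. Where Unequal Shares Win

Theorem 1 does not hold for every scaled law. Let $N=r=3$ and $\tau_i=x_iY_i$, where $Y=1$ with probability 0.9 and $Y=30$ otherwise. The allocations $e_1$, $e_2$ and $e_3$ have mean download times 1.029, 0.906 and 2.953. The allocation $(1,\frac12,\frac12)$ has mean download time
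$$0.81\cdot\tfrac12+0.171\cdot1+0.019\cdot15=0.861 .$$

The integrality of $N/m$ also matters when the budget binds. Take scaled exponential service with $N=r=11$ and $m=2$. Among allocations whose nonzero shares are equal, the best is $e_6$, with rate $6/(H_{11}-H_5)\approx8.146$. Now give one node $\frac13$ and the other ten $\frac16$ each. Conditioning on whether the large share has arrived by the fourth small delivery gives
$$6\,\mathbb ET=H_{10}-H_6+\frac{20}{21}\cdot\frac{18}{19}\cdot\frac{16}{17}\cdot\frac{14}{15}\Bigl(\frac2{13}+\frac{12}{13}\cdot\frac2{11}\Bigr).$$
The resulting rate is about 8.175, which is higher.
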